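# Policy Iteration and Newton's Method Are Not Strongly Polynomial on Almost Acyclic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A total-reward Markov decision process (MDP) is *almost acyclic* if one state lies on all cycles among its non-absorbing states. By comparing policy iteration with Newton's method, Madani showed that it solves such MDPs in $O(n^2\log nW)$ iterations, where $n$ is the number of states and $W$ is the largest integer in the input.

We prove that the dependence on $W$ cannot be removed. There are almost acyclic MDPs with $O(n)$ actions, each with at most two successors, on which policy iteration takes $2^{\Omega(n)}$ iterations from a suitable initial policy. Their numbers are exponentially long, as they must be. Even the exponent of $\log W$ in Madani's bound cannot be lowered. The same building block gives a $2^{\Omega(n)}$ lower bound for the Newton–Dinkelbach method, with or without look-ahead. It also gives, with high probability, $2^{\Omega(\sqrt n)}$ for every rule that moves each improvable state to a best action with constant probability, and $2^{\Omega(n^{1/3})}$ for the Random-Edge simplex rule. We complement these results with upper bounds on almost acyclic MDPs that do not depend on the rewards. They are strongly polynomial when the number of branching actions on a path is bounded.

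**Keywords:** Markov decision processes, policy iteration, Newton's method, strongly polynomial algorithms, lower bounds

## 1 Introduction

Policy iteration (PI) [How60] solves an MDP by repeatedly evaluating a policy and moving every state to the action that looks best under the computed values. Its known iteration bounds are mostly of two kinds. For a fixed discount factor it is strongly polynomial: the number of iterations is polynomial in the numbers $n$ of states and $m$ of actions [Ye11; HMZ13]. On general MDPs it is not polynomial at all [Fea10], and this has recently been shown for deterministic MDPs too [ZY26].

A result of Madani [Mad02] lies between the two. He considered almost acyclic MDPs, or *adags*, in which every cycle passes through one bottleneck state. The optimal value of that state is the zero of a convex function, and $n$ iterations of PI gain at least as much as one Newton step on this function. This yields a bound of $O(n^2\log nW)$ iterations.

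There is good reason to suspect that the factor $\log W$ comes only from the analysis. Newton's method is strongly polynomial for linear fractional problems over 0/1 vectors [Rad92]. It is also strongly polynomial for systems with two variables per inequality, which cover adags whose actions do not branch [DKNV21]. The known exponential examples for PI have short numbers, so by Madani's bound they cannot be made almost acyclic.

This paper shows that the factor is necessary. We construct adags with $m=O(n)$, and at most two successors per action, on which PI takes $2^{\Omega(n)}$ iterations from a suitable initial policy. For every $\epsilon>0$ the count can be made $2^{\Omega(n)}(\log W)^{1-\epsilon}$. To our knowledge, adags are the first natural class on which PI is known to be polynomial but not strongly polynomial.

The obstacle is not special to PI. Newton's method itself takes $2^{\Omega(n)}$ steps, even with the look-ahead of [DKNV21]. Hence Dinkelbach's method [Din67] is not strongly polynomial on explicitly given linear-fractional programs. With high probability, the randomized PI of [MS99] takes $2^{\Omega(\sqrt n)}$ iterations and Random-Edge takes $2^{\Omega(n^{1/3})}$. The last exponent exceeds the $1/4$ of [FHZ11], but the results are incomparable, since their numbers are short and ours are exponentially long.

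We also identify what makes an adag hard. Up to a polynomial in $m$, the iteration counts are bounded by the number of orders of magnitude taken by the probability of absorption between two visits to the bottleneck. The rewards play no part. If a path contains at most $\Delta$ branching actions, PI takes $m^{O(\Delta+1)}$ iterations, and the exponent must grow linearly with $\Delta$.

The construction uses one subgraph several times, at different scales of the bottleneck's value. Reusing a subproblem as a parameter moves is familiar from parametric programming [Mur80; Car83], but it normally produces breakpoints that Newton's method jumps over. The new point is to make every reuse stop the method. The use of exponentially long numbers to defeat a polynomial algorithm follows [ABGJ18]. Delaying an algorithm while a gadget is reset is an idea from [Fri09; Fea10] and, for randomized rules, from [MSz06; FHZ11].

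Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the lower bounds.

## 2 Preliminaries

An MDP has $n\ge2$ vertices (states), $m$ edges (actions), and an additional absorbing vertex $\bot$ of value zero. Each edge $e$ belongs to one vertex, pays a reward $r_e$, and leads to $v$ with probability $Pr(e,v)$. A *policy* $P$ chooses an edge $P(u)$ at each vertex $u$. We assume that every policy reaches $\bot$ with probability one. The *value* of a vertex is its expected total reward, and an optimal policy maximizes all values. For rational data, $W$ is the largest absolute value of a numerator or denominator.

### 2.1 Policy Improvement

The *appraisal* of an edge under a policy is its reward plus the expected value of its end vertex. An edge is *improving* if its appraisal exceeds the value of its vertex, and *best* if no edge of that vertex has a higher appraisal. A policy is optimal exactly when no edge is improving. In an *improvement step*, some vertices move to edges whose appraisal is at least their value. We consider three ways of choosing the step.

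- *PI* moves every vertex to a best edge, breaking ties arbitrarily.
- A rule is *$p$-fair* if, given the past, each vertex with an improving edge moves to a best edge with probability at least $p$. The step is otherwise arbitrary. PI is 1-fair, and switching a uniformly random subset of the improvable vertices [MS99] to best edges is $\frac12$-fair.
- *Random-Edge* switches to one improving edge chosen uniformly at random. This is the simplex rule of the same name on the standard linear program of the MDP.

### 2.2 Adags and Newton's Method

In an *adag* the vertices are ordered, with the bottleneck $b$ last, and every edge leads only to earlier vertices, to $b$, or to $\bot$. Let $f_{u,P}(x)$ be the expected reward of leaving $u$ and following $P$ until the next arrival at $b$ or $\bot$, where arrival at $b$ pays $x$. This function is affine, with slope in $[0,1]$. The *gain* of $P$ is
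$$g_P(x)=f_{b,P}(x)-x=r_P-q_Px ,$$
where the *exit probability* $q_P>0$ is the probability of reaching $\bot$ before returning to $b$. The value of $b$ under $P$ is the zero $x_P$ of $g_P$, and the value of $u$ is $f_{u,P}(x_P)$.

If an improvement step leads from $P$ to $P'$, induction along the order gives
$$f_{u,P'}(x_P)\ \ge\ \text{appraisal of }P'(u)\text{ under }P\ \ge\ f_{u,P}(x_P). \tag{1}$$
In particular $x_{P'}\ge x_P$.

Let $F_u(x)=\max_P f_{u,P}(x)$. For an edge $e$ of $u$, let $Q_e(x)$ be the same maximum over policies that use $e$. The edge is *optimal at $x$* if $Q_e(x)=F_u(x)$. A policy is *highest-valued* at $x$ if all its edges are optimal there.

The function $h(x)=\max_P g_P(x)$ is convex and decreasing, and its zero $x^*$ is the optimal value of $b$. A *Newton step* moves from $x\le x^*$ to $x_P$, where $P$ is highest-valued at $x$.

**Lemma 2.1** *If $P$ and $P'$ are highest-valued at $x$ and $y$ respectively, and $x<y\le x^*$, then $q_P\ge q_{P'}$ and $x_P\le x_{P'}$.*

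*Proof.* The affine function $g_P-g_{P'}$ is nonnegative at $x$ and nonpositive at $y$. So its slope is nonpositive, and so is its value at $x_{P'}\ge y$. ∎

## 3 Upper Bounds Independent of the Rewards

Let $S$ be the number of intervals $(2^{-i-1},2^{-i}]$ that contain the exit probability of some policy. We show that Newton's method cannot stay long in one interval. The proof eliminates edges, in the manner of [Ye11; HMZ13; DKNV21].

**Lemma 3.1** *On an adag, Newton's method reaches $x^*$ within $N=O(Sm\log n)$ steps.*

*Proof.* Let step $t$ go from $x_t$ to $x_{t+1}$, using a policy $P_t$ with exit probability $q_t$. By Lemma 2.1, the steps whose $q_t$ lies in a given interval are consecutive. Let $T$ be the last of them, and put $y=x_T$ and $\delta_t=y-x_t$. For $t<T$ in this block,
$$h(x_t)\ge g_{P_T}(x_t)=h(y)+q_T\delta_t\ge q_t\delta_t/2 .$$
The step has length $h(x_t)/q_t$, so $\delta_{t+1}\le\delta_t/2$.

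For an edge $e$ of $u$, put $\kappa_e=F_u(y)-Q_e(y)\ge0$. Fix $t\le T-2$ in the block. Let $\phi_e$ be the probability that $P_t$ uses $e$ on one excursion from $b$. Telescoping along the excursion gives
$$\sum_e\phi_e\kappa_e=h(y)-g_{P_t}(y)\ge q_t\delta_{t+1}>0 .$$
So some edge $e$ of $P_t$, at a vertex $u$, has $\phi_e\kappa_e\ge q_t\delta_{t+1}/n$. Let $q$ be the probability of reaching $\bot$ before $b$ when taking $e$ and then following $P_t$. Since $\phi_eq\le q_t$, we have $\kappa_e\ge q\delta_{t+1}/n$. Also $\kappa_e>0$.

The convex function $Q_e(x)-x$ has subgradient $-q$ at $x_t$, and $F_u(x)-x$ is nonincreasing. Thus for $x\in[x_t,y]$ with $y-x<\delta_{t+1}/n$,
$$Q_e(x)-x\le Q_e(y)-y+q(y-x)<F_u(y)-y\le F_u(x)-x .$$
Hence $e$ is not used in this block after step $t+2+\log_2n$. Each edge can be discarded in this way only once, so the block has $O(m\log n)$ steps. ∎

The next lemma extends Lemma 4.1 of [Mad02] to randomized rules.

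**Lemma 3.2** *With $N$ as above, a $p$-fair rule reaches an optimal policy in at most $n(N+1)/p$ expected iterations, and Random-Edge in at most $mn(N+1)$.*

*Proof.* Divide the run into phases. Let $y$ be the value of $b$ when a phase begins, and let $P^*$ be highest-valued throughout $[y-\eta,y]$ for some $\eta>0$. Call $u$ *good* under the current policy $P$ if $f_{u,P}(x_P)\ge f_{u,P^*}(x_P)$. The phase ends when all vertices are good.

Suppose a step from $P$ to $P'$ satisfies $f_{u,P'}(x_P)\ge f_{u,P^*}(x_P)$. The affine function $f_{u,P'}-f_{u,P^*}$ is then nonpositive at $y-\eta$ and nonnegative at $x_P$. So it is nonnegative at $x_{P'}$, and $u$ is good under $P'$. By (1), good vertices therefore stay good.

Let $u$ be the first vertex that is not good. The appraisal of $P^*(u)$ is at least $f_{u,P^*}(x_P)$, so this edge is improving. By (1), moving to it or to a best edge makes $u$ good. The expected length of a phase is thus at most $n/p$, or $mn$ for Random-Edge.

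When the phase ends, $b$ is good, which means $x_P\ge x_{P^*}$. By Lemma 2.1, the phases keep pace with the Newton sequence that always chooses such a $P^*$. After $N$ phases $b$ has value $x^*$, and after one more all values are optimal. ∎

Call an edge *branching* if it has at least two end vertices other than $\bot$. The *branching depth* $\Delta$ is the largest number of branching edges on one excursion from $b$. Let $p_{\min}$ be the smallest positive transition probability.

**Theorem 3.3** *On an adag with arbitrary real rewards, PI takes $O(Smn\log n)$ iterations. A $p$-fair rule takes $O(Smn\log n/p)$ and Random-Edge takes $O(Sm^2n\log n)$ in expectation. Moreover,*
$$S\le 1+n\log_2(1/p_{\min})\qquad\text{and}\qquad S\le m^{O(\Delta+1)} .$$

*Proof.* Only the bounds on $S$ remain. The first follows from $q_P\ge p_{\min}^n$.

For the second, let $\lambda_e=Pr(e,\bot)$. Generate an excursion by first drawing a path with the probabilities $Pr(e,v)/(1-\lambda_e)$, where an edge with $\lambda_e=1$ ends the path. Then let each edge on the path absorb independently with probability $\lambda_e$.

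A policy has at most $n^\Delta$ such paths, and the probability of each is a product of at most $\Delta$ of these ratios. The probability of absorption on a path lies between its largest $\lambda_e$ and $n$ times that number. So $q_P$ is within a factor $n^{\Delta+1}$ of one of at most $m(mn+1)^\Delta$ numbers. ∎

## 4 Lower Bounds

### 4.1 A Module with Exponentially Many Stages

Fix integers $K\ge2$, $d\ge1$ and $C\ge1$. Our numbers depend on a large parameter $R$, to be fixed in Lemma 4.3. In the proofs every quantity is a rational function of $R$, and inequalities are meant for all sufficiently large $R$. We write $a\ll a'$, $a\sim a'$ and $a\lesssim a'$ when $a/a'$ tends to zero, tends to one, or is bounded above as $R\to\infty$. Put
$$\rho_0=R^{C+1},\qquad \rho_{j+1}=\rho_j^{12K}.$$

The module $M_j$ is an acyclic MDP with an entry vertex $T_j$ and two terminals $U_j$ and $D_j$, whose values are supplied from outside. Its *gap* $z_j$ is the value of $U_j$ minus that of $D_j$. We measure values and appraisals in $M_j$ relative to $U_j$. Under a fixed policy they are nonincreasing affine functions of $z_j$.

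In $M_0$, the vertex $T_0$ has a single *stop edge*, which pays 1 and leads to $D_0$. Its relative value is $1-z_0$. To obtain $M_{j+1}$ from $M_j$, we give edges to $U_j$ and $D_j$ and add $T_{j+1}$, as in Fig. 1.

| vertex | edge | reward | leads to | with probability |
|---|---|---|---|---|
| $U_j$ | $k$ | $-k\rho^2$ | $D_{j+1}$ | $\sigma_k\rho^{-3}$ |
| $D_j$ | $k$ | $-k\rho^2$ | $D_{j+1}$ | $\sigma_k\rho^{-3}+\sigma_k$ |
| $T_{j+1}$ | pass $k$ | $\sigma_kk\rho^2$ | $T_j$ | $\sigma_k$ |
| $T_{j+1}$ | stop $k$ | $\sigma_k\rho^{-5}$ | $D_{j+1}$ | $\sigma_k^2\rho^{-12}$ |

*Figure 1: The new edges of $M_{j+1}$, for $k=0,\dots,K-1$. Here $\rho=\rho_j$ and $\sigma_k=\rho^{-8(k+1)}$. With the remaining probability, each edge leads to $U_{j+1}$.*

We say that *pair $j$ holds the digit $k$* if $U_j$ and $D_j$ both use edge $k$. In that case $z_j=\sigma_kz_{j+1}$. If $g$ is the value of $T_j$ relative to $U_j$, pass $l$ then has appraisal
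$$\sigma_l\big(g-\rho^{-3}z_j+(l-k)\rho^2\big). \tag{2}$$

Edges $k$ and $k+1$ tie at $z_{j+1}\sim\rho^2/\sigma_k$ for $D_j$, and at $z_{j+1}\sim\rho^5/\sigma_k$ for $U_j$. These thresholds increase with $k$. So $k$ is the unique best edge of both vertices when
$$\big(k=0\ \text{ or }\ \sigma_kz_{j+1}\gg\rho^{-3}\big)\quad\text{and}\quad\big(k=K-1\ \text{ or }\ \sigma_kz_{j+1}\ll\rho^2\big). \tag{3}$$

As $z_{j+1}$ grows, the inner gap $z_j$ therefore runs through its range $K$ times.We define an ordered list of partial policies, called *stages*. The only stage of $M_0$ is its edge. For $M_{j+1}$ we list, for $k=0,\dots,K-1$ in turn:

- every stage of $M_j$, in order, extended by the digit $k$ and pass $k$;
- the stage consisting of stop $k$ alone.

The number of stages satisfies $L_{j+1}=K(L_j+1)$, so $L_j>K^j$ for $j\ge1$.

Stage $i$ determines the relative value of the entry vertex as a line $\alpha_i(1-z/\omega_i)$ in the gap $z$. We call $\alpha_i$ its *height* and $\omega_i$ its *width*. Its *window* consists of the gaps $z\ge0$ with $\omega_{i-1}\ll z\ll\omega_i$, where the first condition is omitted for $i=1$.

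**Lemma 4.1** *The following hold in $M_j$.*

*(a) Heights lie in $[1/\rho_j,1]$ and widths in $[1,\rho_j]$. Also $\alpha_{i+1}\ll R^{-C}\alpha_i$ and $\omega_{i+1}\gg R^C\omega_i$.*

*(b) In the window of stage $i$, each edge of that stage is the unique optimal edge of its vertex. In particular the optimal relative value of $T_j$ is $\sim\alpha_i$.*

*(c) If $z_j\gg\omega_{L_j}$, the optimal relative value of $T_j$ is negative.*

*Furthermore, order the edges of $T_{j+1}$ as pass 0, stop 0, pass 1, stop 1, and so on.*

*(d) Let $z_{j+1}$ lie in the window of a stage of $M_{j+1}$ whose edge $e$ at $T_{j+1}$ is pass $k$ or stop $k$. Under every policy, the edges before $e$ have negative appraisal, stop $k$ has appraisal $\sim\sigma_k\rho^{-5}$, and the edges after stop $k$ have appraisal $\lesssim\sigma_k\rho^{-6}$.*

*Proof.* Parts (a)–(c) are clear for $M_0$. Assume them for $M_j$. We prove (d), and (a)–(c) for $M_{j+1}$. Write $z=z_{j+1}$.

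A stage of $M_j$ with height $\alpha$ and width $\omega$ has slope of magnitude $\alpha/\omega\ge\rho^{-2}\gg\rho^{-3}$. By (2), its extension by digit $k$ has height $\sigma_k\alpha$ and width $\sim\omega/\sigma_k$. Stop $k$ has height $\sigma_k\rho^{-5}$ and width $\rho^7/\sigma_k$. Since $\sigma_{k+1}=\sigma_k\rho^{-8}$, $\rho\gg R^C$ and $8K+7<12K$, part (a) follows.

We need two facts about pass $l$. First, its appraisal for $z\ge0$ is at most its optimal appraisal at $z=0$. There digit 0 is optimal and $g=\alpha_1\le1$. So the appraisal is always $\lesssim\sigma_l\rho^2$.

Second, let $\omega$ be the last width of $M_j$, and suppose $\sigma_lz\gg\omega$. At $z'=\min(z,R\omega/\sigma_l)$, digit $l$ is optimal by (3). By (2) and (c), the optimal appraisal of pass $l$ is negative at $z'$. By monotonicity it is negative at $z$.

Stop $l$ has appraisal at most its height. Its appraisal is asymptotic to its height when $z$ is $\ll$ its width, and negative when $z$ exceeds its width. Together with the two facts, this proves (c) and (d).

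For a stage consisting of stop $k$, part (b) follows from (d). In the window of a stage using pass $k$, we have $\sigma_kz\ll\rho$, and $\sigma_kz\gg\rho^{-1}$ if $k>0$. So digit $k$ is uniquely optimal by (3). The gap $z_j=\sigma_kz$ lies in the window of the inner stage, whose edges are uniquely optimal by induction. Pass $k$ then has appraisal $\sim\sigma_k\alpha\ge\sigma_k/\rho$, which by (d) beats every other edge. ∎

Our instances contain $C$ copies of $M_d$, numbered $c=0,\dots,C-1$. In copy $c$ the terminal $U_d$ is $b$. The terminal $D_d$ gets one edge of reward zero, leading to $\bot$ with probability $R^{-c}$ and to $b$ otherwise. If $b$ has value $x$, copy $c$ thus has gap $R^{-c}x$.

Each copy has $3d+2$ vertices and $4Kd+2$ edges. The instances differ in how $b$ is joined to the entry vertices. All are adags with at most two end vertices per edge. Every policy reaches $\bot$, since from each entry it reaches $D_d$ with positive probability.

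From now on $L=L_d$, $\alpha_i$ and $\omega_i$ refer to $M_d$. Number the pairs $(i,c)$ lexicographically as $s=1,\dots,CL$, and call them *barriers*. Put
$$X_s=R^c\omega_i,\qquad H_s=R^{-c}\alpha_i .$$
Then $X_{s+1}\gg X_s$ and $H_{s+1}\ll H_s$. Barrier $(i,c)$ is *up* if copy $c$ uses all edges of stage $i$. The gap of that copy lies in the window of the stage when $X_{s-C}\ll x\ll X_s$, where the first condition is omitted for $s\le C$. We then say that $x$ is in the window of $s$.

The *initial policy* uses stage 1 in every copy. It gives $b$ a positive value, so $x>0$ throughout every run.

**Lemma 4.2** *Let the value of $b$ lie in the window of a barrier. List the at most $3d+1$ vertices of its stage in the order $U_{d-1},D_{d-1},U_{d-2},\dots$, followed by its vertices $T_j$ with $j$ increasing. If the vertices in a prefix of this list use their stage edges, they keep them in any improvement step, and the stage edge of the next vertex is its unique best edge.*

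*Proof.* Stage edges lead only to earlier vertices of the list or to the terminals. By Lemma 4.1(b), the vertices of the prefix have their optimal values $F_u(x)$. So the stage edges in question have appraisal $Q_e(x)$. Any competing edge $e'$ has appraisal at most $Q_{e'}(x)<Q_e(x)$. ∎

**Lemma 4.3** *In the instances below, every comparison of two appraisals under any policy has the same outcome for all $R\ge6K\cdot25^n$. At this value of $R$,*
$$\log W=O\big(C(n+\log K)(12K)^d\big).$$

*Proof.* All data are integer Laurent polynomials in $R$. Measure such a polynomial by the sum of the absolute values of its coefficients. A reward has measure at most $K$, and the probabilities of one edge have total measure at most 5. Hence the slope and intercept of $f_{u,P}$ have measures at most $5^n$ and $K5^n$.

A difference of two appraisals, multiplied by $q_P>0$, therefore has measure at most $6K\cdot25^n$. Once $R$ reaches this number, the leading coefficient decides the sign. Finally, $W\le\rho_d^2$. ∎

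### 4.2 Newton's Method

Take $K=2$ and $C=1$, and give $b$ one edge of reward zero to $T_d$. We allow Newton steps to be lengthened by a factor of up to $\Gamma$. The look-ahead method of [DKNV21] has $\Gamma=2$.

**Theorem 4.4** *For every $d\ge1$ and $\Gamma\ge1$ there is an adag with $3d+3$ vertices and $8d+3$ edges with the following property. Let $x_1$ be the value of $b$ under the initial policy, and let*
$$x_t\le x_{t+1}\le x_t+\Gamma(y_t-x_t),$$
*where $y_t$ is the result of a Newton step from $x_t$. Then at least $2^d$ steps are needed to reach $x^*$.*

*Proof.* By Lemma 4.1, we can fix an integer $R>\Gamma$ so large that the following holds for all $i<L$: we have $R\omega_i<\omega_{i+1}\le x^*$, and a highest-valued policy at $R\omega_i$ contains stage $i+1$.

Now $x_1=\omega_1$. If $0<x_t<R\omega_t$ and $t<L$, Lemma 2.1 gives $y_t\le\omega_{t+1}$. So $x_{t+1}\le\Gamma\omega_{t+1}<R\omega_{t+1}$. It follows that $x_t<x^*$ for all $t<L$, and $L-1\ge2^d$. ∎

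The vectors $\phi$ of edge probabilities on one excursion from $b$ form a polytope with $n$ equations and $m$ nonnegative variables. Newton's method is Dinkelbach's method for maximizing $\sum_e r_e\phi_e/\sum_e Pr(e,\bot)\phi_e$ over this polytope. So Theorem 4.4 applies to linear-fractional programs with at most three nonzeros in each column of the constraint matrix.

The instance also has $2^{\Omega(n)}$ distinct highest-valued policies. Section 4.3 of [Mad02] asks whether their number is polynomial in $n$ and $m$. For MDPs with branching edges, it is not.

### 4.3 Policy Iteration

Theorem 4.4 does not bound PI, which can be faster than Newton's method. Just after evaluation, the pass used by $T_d$ has relative appraisal zero and the next stop edge has positive appraisal. So PI abandons the inner module at once. We prevent this shortcut by letting several copies take turns.

Take $C=5$, and give $b$ five edges of reward zero. Edge $c$ leads to the entry of copy $c$ with probability $R^{-c}$, and otherwise back to $b$. Initially $b$ uses edge 0. Index the successive policies of PI by the barriers, calling these indices *times*. We will prove:

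$(*)$ At time $s=(i,c)$, vertex $b$ uses edge $c$ and barrier $s$ is up. Consequently $b$ has value $X_s$.

The next two lemmas show that a copy recovers in a number of iterations independent of $d$.

**Lemma 4.5** *Let $i\ge2$. At any time from $(i-1,2)$ to $(i,4)$ before which $(*)$ has always held, every copy holds the digits of stage $i$.*

*Proof.* Stage $i$ consists of a digit string $u=k_{d-1}\cdots k_J$, the matching passes, and a stop edge of $T_J$. We extend $u$ to a string $w_i$ of $d$ digits. If $J=0$, put $w_i=u$. Otherwise, if the stop edge is stop $k$, put
$$w_i=\begin{cases}u,\,k+1,\,0,\dots,0&\text{if }k<K-1,\\ u,\,K-1,\dots,K-1&\text{if }k=K-1.\end{cases}$$
Set $w_0=w_1$. From the order of the stages, $w_{i-1}=w_i$ if $J=0$, and $w_{i-1}=u,k,K-1,\dots,K-1$ if $J>0$. In both cases $u$ is a prefix of $w_{i-1}$.

It suffices to show the following: if a copy holds $w_{i-1}$ at time $(i,0)$, then it keeps $u$ through time $(i,4)$ and holds $w_i$ from time $(i,2)$ to time $(i+1,0)$.

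At the times $(i,0),\dots,(i,4)$, the gap of the copy is $R^a\omega_i$ with $|a|\le4$. For $j\ge J$, the gap $z_j$ is therefore asymptotic to $R^a$ times a width of $M_j$. So $\rho_j^{-1}\ll z_j\ll\rho_j^2$, and by (3) pair $j$ keeps its digit. This settles the case $J=0$.

Let $J>0$, and take $\rho$ and $\sigma$ at level $J-1$. Then $\sigma_kz_J\sim R^a\rho^7$. By (3), pair $J-1$ chooses $k+1$ if $k<K-1$, and keeps $K-1$ otherwise.

While pair $J-1$ holds $k$, we have $z_{J-1}\ge\rho_{J-1}$. The inequality $z_{j+1}\ge\rho_{j+1}$ implies $z_j\ge\rho_j$ when pair $j$ holds $K-1$. So by (3) all lower pairs keep $K-1$.

If $k<K-1$, pair $J-1$ holds $k+1$ from time $(i,1)$ on. Then $z_{J-1}\sim R^a/\rho\le1$, and all lower gaps are smaller still. So all lower pairs choose 0 simultaneously, and keep it. ∎

**Lemma 4.6** *Suppose that at two consecutive times the value of $b$ is in the window of a barrier and its digits are held. Then the barrier is up at the next time.*

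*Proof.* Let the stage have digits $k_{d-1},\dots,k_J$. They are kept by Lemma 4.2, and each gap $z_j$ with $j\ge J$ lies in the window of the corresponding inner stage.

By Lemma 4.1(d), $T_J$ chooses the correct stop edge in both iterations; for $J=0$ it has no other edge. By the same statement, in the first iteration each $T_{j+1}$ with $j\ge J$ chooses pass $k_j$ or a later edge.

Consider the resulting policy. We show by induction on $j\ge J$ that the value $g_j$ of $T_j$ relative to $U_j$ satisfies $g_j\gtrsim1/\rho_j$. For $j=J$ this follows from Lemma 4.1(a).

For the inductive step, write $k=k_j$ and $\rho=\rho_j$. Since $z_j\ll\rho$, formula (2) shows that each pass $l\ge k$ has appraisal $\gtrsim\sigma_l/\rho$. Each stop $l\ge k$ has appraisal $\sim\sigma_l\rho^{-5}$. All of these are $\gtrsim1/\rho_{j+1}$, which completes the induction.

In particular pass $k$ has appraisal $\gtrsim\sigma_k/\rho$, so by Lemma 4.1(d) it is the unique best edge. Thus all passes become correct in the second iteration. ∎

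**Theorem 4.7** *For all $K\ge2$ and $d\ge1$ there is an adag with $n=15d+11$ vertices, $m=20Kd+15$ edges, at most two end vertices per edge, branching depth at most $2d+1$, and*
$$\log W=O\big((d+\log K)(12K)^d\big),$$
*on which PI takes at least $K^d$ iterations from the initial policy, however ties are broken.*

*Proof.* We prove $(*)$ by induction. It holds at time 1. Assume it at all times before $s=(i,c)$.

First we show that barrier $s$ is up at time $s-1$. If $i=1$, it is up initially and stays up by Lemma 4.2. If $i\ge2$, the values $X_{s-3}$, $X_{s-2}$ and $X_{s-1}$ lie in its window. Time $s-3$ is not earlier than $(i-1,2)$, so its digits are held at times $s-3$ and $s-2$ by Lemma 4.5. Lemma 4.6 now applies. In either case the barrier is still up at time $s$, by Lemma 4.2.

Next consider the edges of $b$ at time $s-1$, with appraisals measured relative to $b$. The current edge has appraisal zero, and edge $c$ has appraisal $\sim H_s$. By Lemma 4.1(b) and (c), each of the other three has an appraisal that is negative or $\lesssim H_{s'}$ for some $s'>s$. So $b$ moves to edge $c$, which proves $(*)$.

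PI thus visits $5L$ policies with distinct values. Lemma 4.3 fixes $R$ and bounds $W$. ∎

**Corollary 4.8** *In the worst case over adags and initial policies, PI takes:*

*(a) $2^{\Omega(n)}$ iterations, with at most five edges per vertex;*

*(b) at least $2^{\Omega(n)}(\log W)^{1-\epsilon}$ iterations on a family with $m=O(n)$, for every fixed $0<\epsilon<1$;*

*(c) $\Omega(m^d)$ iterations at branching depth at most $2d+1$, for every fixed $d$.*

*Proof.* For (a), take $K=2$. For (b), fix $K$ with $K\ge2(12K)^{1-\epsilon}$ and let $d$ grow. For (c), fix $d$ and let $K$ grow. ∎

### 4.4 Fair Rules and Random-Edge

The last proof depends on exact timing. With more copies, and chance in place of choice at $b$, we can do without it.

Take $K=2$ and $C\ge4$. Introduce vertices $B_0=b,B_1,\dots,B_{C-1}$, each with one edge of reward zero. The edge of $B_c$ leads to the entry of copy $c$ with probability $1-1/R$, and otherwise to $B_{c+1}$, where $B_C=b$. Then $n=C(3d+3)$. The gain of a policy is the sum of the relative values of the entries, with weight $\sim R^{-c}$ for copy $c$.

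Define the *position* of a policy $P$ as the least $s$ with $x_P<2X_s$, or $\infty$ if there is none. Positions never decrease along a run.

**Lemma 4.9** *A policy in which barrier $s$ is up has position at most $s$.*

*Proof.* Evaluate its gain at $2X_s$. The copy of $s$ contributes $\sim-H_s$. For any other copy, $2X_s$ lies in the window of a barrier $s'>s$, or is $\gg X_{s'}$ for all its barriers $s'$. By Lemma 4.1, that copy contributes $\lesssim H_{s'}\ll H_s$ in the first case and a negative amount in the second. So the gain is negative at $2X_s$. ∎

**Theorem 4.10** *For every $d\ge1$ and $0<p\le1$ there is an adag with $O(d^2/p)$ vertices on which every $p$-fair rule takes at least $2^d$ iterations from the initial policy, with probability at least $1-2^{-d}$. The same holds for Random-Edge on an adag with $O(d^3)$ vertices. In both cases each vertex has at most four edges, and each edge at most two end vertices.*

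*Proof.* Put $C=3+\lceil12d/p\rceil$, where $p=1/(8d+3)$ in the case of Random-Edge. By Lemma 4.3, we may argue as $R\to\infty$.

The initial position is 1, by Lemma 4.9. At $x=R^C\omega_{L-1}$ every copy is in the window of its last stage, so $h(x)>0$. An optimal policy therefore has position greater than $C(L-1)>2^d$.

At position $s$, the value of $b$ is in the windows of the barriers $s+1,\dots,s+C-2$. If barrier $s+1$ is up, it is also up in the next policy by Lemma 4.2. The next position is then at most $s+1$.

Call barrier $s$ *late* if it is not up when the position first reaches or exceeds $s-1$. If none of the barriers up to $2^d+1$ is late, the position rises by at most one per iteration until it reaches $2^d+1$. The run then has at least $2^d$ iterations. The first $C$ barriers are not late, since they are up initially and stay up while the position is smaller than their index.

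Fix $s$ with $C<s\le2^d+1$. We bound the probability that $s$ is the first late barrier. In that event the run visits each of the $C-3$ positions $s-C+2,\dots,s-2$, and enters each with the barrier of the same index up. Throughout this period the value of $b$ is in the window of $s$.

By Lemma 4.2, the longest correct prefix of the list of $s$ never shrinks during the period. Until the barrier is up, the next vertex of the list has a unique best edge, which is improving and would lengthen the prefix. Call a switch to this edge a *success*. Lateness allows at most $3d$ successes.

For a $p$-fair rule, call every iteration of the period a *trial*. There are at least $C-3$ trials, and each succeeds with conditional probability at least $p$.

For Random-Edge, call an iteration a trial if it is a success, or if it switches an edge in the copy of the barrier indexed by the current position. That barrier must come down before the position can rise, so again there are at least $C-3$ trials. A copy has $8d+2$ edges, and all improving edges are equally likely. So each trial succeeds with conditional probability at least $1/(8d+3)=p$.

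In both cases the probability in question is at most
$$\Pr[\mathrm{Bin}(C-3,p)\le3d]\le e^{-p(C-3)/8}\le e^{-3d/2}<4^{-d},$$
by the Chernoff bound. Summing over at most $2^d$ barriers completes the proof. ∎

## 5 Summary and Discussion

On adags, the numbers of iterations of PI, of fair rules with constant $p$, of Random-Edge and of Newton's method are polynomial in the input length (in expectation for the randomized rules). None of them is bounded by a polynomial in $n$ and $m$. For PI, the first power of $\log W$ in Madani's bound is the right one. The difficulty lies in these algorithms rather than in the problem, since parametric search [Meg79] solves adags in strongly polynomial time.

The iteration counts in Theorems 4.7 and 4.10 also hold under a single discount factor sufficiently close to one. Such a factor preserves every strict comparison of appraisals, and our proofs allow arbitrary moves between tied edges.

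Our lower bounds are superpolynomial in the size of the graph only. By Theorem 3.3, nothing more is possible on adags, and hard instances need both extremely small probabilities and unbounded branching depth. We do not know whether the exponents $1/2$ and $1/3$ given by Theorem 4.10 can be raised to one. We also leave open the constant in the exponent of $m^{\Theta(\Delta)}$.
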